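\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\title{Coflow Scheduling in Networks: Slightly Below Factor 2 in General,\\
and Within $1+\epsilon$ in Small Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a collection of data transfers that finishes when its last transfer
does. Chowdhury, Khuller, Purohit, Yang and You studied the total weighted
completion time of coflows in a capacitated network, with slotted time, in the
single path and free path models. They gave a randomized $2$-approximation for
polynomially bounded data and a $(2+\epsilon)$-approximation in general. No
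constant below $2$ is achievable in polynomial time unless P${}={}$NP.

We improve these guarantees in both models, deterministically, for arbitrary
demands and release times. For $n$ coflows and $m$ edges we achieve ratio
$2-\Omega(1/(n\log m)^2)$ in polynomial time on every instance. The ratio becomes
$2-\Omega(1/\log^2 m)$ if the optimal weighted average completion time is at
least a suitable constant times $\log m$ slots, or if time is continuous. In the
slotted free path model some such condition is necessary, unless NP has
quasi-polynomial time algorithms. We also give a $(1+\epsilon)$-approximation
that runs in time $2^{m\cdot\poly(1/\epsilon)}\poly(N)$ on inputs of length $N$.
This is a polynomial time approximation scheme for networks with $O(\log N)$
edges. Under Gap-ETH, the exponent must be linear in $m$ for small $\epsilon$.
\end{abstract}

\section{Introduction}

Large distributed computations alternate between local work and communication. A
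MapReduce shuffle, or a round of updates between data centers that train a common
model, consists of many transfers, and the computation resumes only after all of
them are done. When several applications share the links, the order in which they
are served determines how long each one waits.

The \emph{coflow} abstraction of Chowdhury and Stoica~\cite{CS} treats such a
group of transfers as one job. It was first studied on a single switch. Traffic
between data centers is better described by a graph with edge capacities, and two
routing models have been considered there. In the \emph{single path} model of
Jahanjou, Kantor and Rajaraman~\cite{JKR}, each transfer comes with a prescribed
path. In the \emph{free path} model of You and Chowdhury~\cite{YC}, the scheduler
may split a transfer over any paths.

Chowdhury, Khuller, Purohit, Yang and You~\cite{CKPYY} obtained a
$2$-approximation for total weighted completion time in both models when the data
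are polynomially bounded, and showed that every smaller constant is NP-hard.
Their hard instances have a number of links that grows with the number of
coflows. In contrast, the two wide area networks in their experiments connect $5$
and $12$ data centers. We study how far below $2$ one can go as a function of the
size of the network.

\subsection{Related Work}

Most work concerns the switch model, in which every slot carries a matching.
Ahmadi et al.~\cite{AKPY} and Shafiee and Ghaderi~\cite{SG} obtained ratios $4$
and $5$, without and with release times. Rohwedder and Schnaars~\cite{RS} lowered
these to $3.42$ and $4.36$, and Cherniavskii et al.~\cite{CFK} to $2.77$ and
$3.17$. Im et al.~\cite{IMPP} gave a $2$-approximation for unit tasks under a
matroid constraint.

In general graphs, Jahanjou et al.~\cite{JKR} gave a $17.6$-approximation for the
single path model. The algorithm of~\cite{CKPYY} stretches an LP schedule by a
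random factor, a technique that goes back to~\cite{SS,QS}. Its ratio is $2$ for
polynomially bounded release times and demands, and $2+\epsilon$ otherwise.
Lindermayr, Liu and Megow~\cite{LLM} extended the ratio $2+\epsilon$ to arbitrary
packing polytopes and overlapping groups. To our knowledge these are the best
previous bounds for both network models.

A network of disjoint edges is a concurrent open shop. Without release times this
problem has a $2$-approximation~\cite{MQSSU}, and ratio $2-\epsilon$ is
NP-hard~\cite{SaSa}. Cheng, Nong and Ng~\cite{CNN} gave an approximation scheme
for it when the number of machines is fixed. This is the closest predecessor of
our scheme, which also handles routing, transfers that occupy several edges at
once, and a release time for each transfer.

\subsection{Our Contributions}

Let $n$ be the number of coflows, $m$ the number of edges, $W$ the total weight
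and $N$ the input length. All our algorithms are deterministic, work in both
routing models, and allow arbitrary demands and release times. Time is slotted,
as in~\cite{CKPYY}, unless we say otherwise.

Our first result is a polynomial time algorithm whose cost is at most
\[
 \bigl(2-\Omega(1/\log^2 m)\bigr)\OPT+O(W/\log m).
\]
Its ratio is $2-\Omega(1/\log^2 m)$ once $\OPT/W$ exceeds a suitable constant
times $\log m$. In continuous time this ratio holds with no condition. More
generally, for $2\le\rho\le m$, time $2^{m/\rho}\poly(N)$ suffices to replace
$\log m$ by $\log\rho$ in these statements (Theorem~\ref{thm:trade}). On every
slotted instance we get ratio $2-\Omega(1/(n\log m)^2)$ in polynomial time
(Theorem~\ref{thm:always}), which improves both the $2$ and the $2+\epsilon$
of~\cite{CKPYY}.

Our second result is a $(1+\epsilon)$-approximation for all instances, in time
$2^{m\cdot\poly(1/\epsilon)}\poly(N)$ (Theorem~\ref{thm:scheme}). In the free
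path model, $m$ may be replaced by the number of distinct source--sink pairs. For
fixed $\epsilon$ the running time is therefore polynomial for $O(\sqrt{\log N})$
data centers joined by a network of any size.

Two lower bounds address the restrictions in these results. In the slotted free
path model, no polynomial time algorithm has ratio $2-1/\mathrm{polylog}(m)$ on
all instances, unless NP has quasi-polynomial time algorithms
(Theorem~\ref{thm:slots}). Under Gap-ETH, no approximation scheme runs in time
$2^{o(m)}\poly(N)$ for each fixed $\epsilon$ (Theorem~\ref{thm:eth}).

The main new step is a rounding that samples only from the \emph{earliest} part
of each coflow's LP distribution. It does well on those LP solutions on which
stretching loses the full factor $2$. We combine it with several known tools:
configuration LPs for min-sum scheduling~\cite{SW}, geometric time
intervals~\cite{Afrati}, shifting~\cite{HM}, randomized rounding with pessimistic
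estimators~\cite{Rag}, and discarding the largest items of a violated
constraint~\cite{BKNS,CQT}. The scheme guesses the most valuable coflows and
rounds an LP vertex, as Frieze and Clarke~\cite{FC} do for multidimensional
knapsack. Time--ratio trade-offs of a similar form are known for vertex
cover~\cite{BCLNN}.

\subsection{Paper Organization}

Section~\ref{sec:model} defines the models and Section~\ref{sec:lp} the linear
program. Section~\ref{sec:alg} contains the algorithms and their analysis. The
lower bounds are in Section~\ref{sec:hard}, and Section~\ref{sec:concl} lists
open questions.

\section{Model and Problem Definition}\label{sec:model}

The network is a directed graph $G=(V,E)$ with $m\ge2$ edges and capacities
$c(e)>0$. Coflow $j\in[n]$ has a weight $w_j>0$ and a nonempty set of flows
$f_j^i$. Each flow has a source, a different sink reachable from the source, a
demand $\sigma_j^i>0$ and a release time $r_j^i\ge0$. In the single path model it
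also has a path $p_j^i$ that it must use. The \emph{route} of a flow is its path
in the single path model, and its source--sink pair in the free path model. All
numbers are rational and written in binary. Logarithms are to base $2$.

A schedule specifies at each time a multicommodity flow that respects the
capacities and sends no flow before its release. Rates are piecewise constant,
and an algorithm outputs the list of pieces. In \emph{continuous time}, the
completion time $C_j$ is the first moment by which all demands of coflow $j$ have
been delivered. In \emph{slotted time}, our default, release times are integers,
rates are constant within each slot $(t-1,t]$, and $C_j$ is the first such
integer. The cost is $\sum_jw_jC_j$, its optimum is $\OPT$, and $W=\sum_jw_j$.

We use two facts without further comment. Data sent in excess of a demand can be
deleted. Also, if release times are integers, averaging a continuous schedule
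within each slot gives a slotted schedule with completion times at most
$\lceil C_j\rceil$, and multiplies the number of pieces by at most a constant.

Throughout, $q\ge8$ is an integer accuracy parameter. The next proposition runs
one schedule in the background of another.

\begin{proposition}\label{prop:merge}
Suppose two slotted schedules, each for some set of coflows, have completion
times $C_j$ and $B_j$. In polynomial time they can be merged into a slotted
schedule that finishes every coflow of the first by time $(1+1/q)C_j$ and every
coflow of the second by time $3qB_j$.
\end{proposition}

\begin{proof}
Run the first schedule alone until time $q$. Then run the rest of it at speed
$q/(q+1)$, and simultaneously run the second from its beginning at speed
$1/(q+1)$. Capacities are respected and nothing moves earlier. A coflow with
$C_j\le q$ is unaffected. One with $C_j>q$ finishes by
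$\lceil q+(C_j-q)(1+1/q)\rceil=\lceil(1+1/q)C_j-1\rceil\le(1+1/q)C_j$.
A coflow of the second schedule finishes by $q+(q+1)B_j\le3qB_j$.
\end{proof}

\section{Linear Programming Relaxation}\label{sec:lp}

Define $\tau_0=0$, $\tau_k=\tau_{k-1}+\lfloor\tau_{k-1}/q\rfloor+1$ and
$I_k=(\tau_{k-1},\tau_k]$. The intervals $I_1,\dots,I_q$ are single slots, the
lengths $|I_k|$ are nondecreasing, and
\[
 (1+1/q)\tau_{k-1}\le\tau_k\le(1+1/q)\tau_{k-1}+1 .
\]
Call a schedule \emph{regular} if its rates are constant on every $I_k$.

\begin{proposition}\label{prop:regular}
A slotted schedule with completion times $C_j$ can be made regular, without
moving any data earlier, so that each coflow $j$ finishes by a grid point
$\tau_k\le(1+4/q)C_j$.
\end{proposition}

\begin{proof}
For every $k>q$, spread the data sent in $I_k$ evenly over $I_{k+1}$. This is
feasible since $|I_{k+1}|\ge|I_k|$. Coflows with $C_j\le q$ are unaffected. If
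$C_j\in I_k$ with $k>q$, then $C_j\ge\tau_{k-1}+1>q$. Hence
$\tau_k\le(1+1/q)C_j$ and $\tau_{k+1}\le(1+1/q)^2C_j+C_j/q\le(1+4/q)C_j$.
\end{proof}

Sending the flows one after another gives a schedule of length $2^{\poly(N)}$.
Comparing costs shows that optimal schedules also have length $2^{\poly(N)}$, so
$\poly(N,q)$ intervals suffice.

In the linear program, $z_{jk}$ is the extent to which coflow $j$ has deadline
$\tau_k$. Unlike~\cite{CKPYY}, we keep a separate copy of the flow variables for
each deadline. In copy $k$, the variable $x_{jk}^i(\ell)$ is the fraction of
$f_j^i$ sent in $I_\ell$, and $x_{jk}^i(\ell,e)$ is the fraction sent over edge
$e$ in $I_\ell$. All variables are nonnegative. We abbreviate
$y_{jk}(e,\ell)=\sum_i\sigma_j^ix_{jk}^i(\ell,e)/(c(e)|I_\ell|)$.
\begin{align}
\text{Minimize}\quad&\sum_jw_j\sum_k\tau_kz_{jk}\nonumber\\
\text{subject to}\quad&\textstyle\sum_kz_{jk}=1&&\forall j\\
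&\textstyle\sum_\ell x_{jk}^i(\ell)=z_{jk}&&\forall j,k,i\\
&x_{jk}^i(\ell)=0&&\text{if }\ell>k\text{ or }\tau_{\ell-1}<r_j^i\\
&y_{jk}(e,\ell)\le z_{jk}&&\forall j,k,e,\ell\label{lp:own}\\
&\textstyle\sum_{j,k}y_{jk}(e,\ell)\le1&&\forall e,\ell\label{lp:cap}
\end{align}

\subsection{Model-specific Constraints}

In the single path model, $x_{jk}^i(\ell,e)$ equals $x_{jk}^i(\ell)$ for
$e\in p_j^i$ and is zero otherwise. In the free path model,
$x_{jk}^i(\ell,\cdot)$ must be a flow of value $x_{jk}^i(\ell)$ from the source
of $f_j^i$ to its sink, and we delete any flow on cycles. From here on the two
models are treated alike.

If $z_{jk}>0$, dividing copy $k$ by $z_{jk}$ gives a regular schedule that
finishes coflow $j$ by $\tau_k$. We call it the \emph{plan} $P_{jk}$. Its
\emph{load} on the pair $(e,\ell)$ is $y_{jk}(e,\ell)/z_{jk}$, which is at most
$1$ by~\eqref{lp:own}. By~\eqref{lp:cap}, the \emph{LP schedule}
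$\sum_{j,k}z_{jk}P_{jk}$ is feasible. Coflow $j$ is \emph{integral} if some
$z_{jk}$ equals $1$.

Conversely, a regular schedule gives an LP solution in which every coflow is
integral. By Proposition~\ref{prop:regular} there is such a solution of value at
most $(1+4/q)\OPT$.

\section{Approximation Algorithms}\label{sec:alg}

Consider an LP solution of value $Z$ for a set $J$ of coflows of total weight
$W_J$. For $j\in J$, cut $(0,1]$ into consecutive half-open segments of lengths
$z_{j1},z_{j2},\dots$. If $u$ lies in the $k$th segment, at relative position
$\phi\in(0,1]$, put
\[
 Q_j(u)=\tau_k,\qquad R_j(u)=\tau_k-1+\phi .
\]
Both functions are nondecreasing. Let $Q=\sum_{j\in J}w_jQ_j$ and
$R=\sum_{j\in J}w_jR_j$. Then
\begin{equation}\label{eq:QR}
 \int_0^1Q=Z,\qquad \int_0^1(Q-R)=\frac{W_J}2,\qquad 0\le Q-R\le W_J .
\end{equation}

Here is the idea. Stretching the LP schedule by $1/\lambda$ costs about
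$Q(\lambda)/\lambda$. This is close to $2Z$ for the best $\lambda$ only if $Q$ is
close to the linear function $2Zu$. Suppose instead that each coflow picks a
single plan at random from the first $\lambda$ fraction of its distribution, and
that the chosen plans are slowed down by $1/\lambda$. For linear $Q$ this halves
the cost. Capacities now hold only in expectation. However, a slowed plan uses at
most a $\lambda$ fraction of any edge, so the loads are concentrated when
$\lambda$ is about $1/\log m$.

\subsection{Deterministic Stretching}

The first bound below is the analysis of \textsf{Stretch} from~\cite{CKPYY},
adapted to our LP and derandomized by choosing the best stretch factor
(compare~\cite{QS,IMPP}).

\begin{lemma}\label{lem:stretch}
Let $a=\min_{0<\lambda\le1}R(\lambda)/\lambda$ and $A_1=a+W_J$. Then $A_1\le2Z$,
and in polynomial time we can find a schedule for $J$ of cost at most $A_1$. If a
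coflow of weight $w$ is integral, this schedule costs at most $2Z-w^2/(2Z)$.
\end{lemma}

\begin{proof}
We first show that the LP schedule delivers a $\lambda$ fraction of every flow of
$j$ by time $R_j(\lambda)$. Let $\lambda$ lie in segment $k$ at relative position
$\phi$. The plans with earlier deadlines are done by $\tau_k-1$. The plan
$P_{jk}$ has constant rates in its last slot, so it has delivered at least a
$\phi$ fraction of every flow by $\tau_k-1+\phi$. The total is at least
$\sum_{k'<k}z_{jk'}+\phi z_{jk}=\lambda$.

Now use at time $t$ the rates that the LP schedule uses at time $\lambda t$. This
is feasible and finishes $j$ by $\lceil R_j(\lambda)/\lambda\rceil$, so it costs
at most $R(\lambda)/\lambda+W_J$. The function $R$ is nondecreasing and is affine
on each of polynomially many pieces $(u',u'']$. The quotient $R(\lambda)/\lambda$
is monotone on each piece and nonincreasing on the first. Its minimum is
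therefore attained at a right endpoint, and we use that $\lambda$. Since
$R(u)\ge au$, equation~\eqref{eq:QR} gives $Z-W_J/2\ge a/2$, that is, $A_1\le2Z$.

Let $j$ be integral with weight $w$. If its deadline is $1$, then
$R_j(\lambda)/\lambda=1$ and the ceiling costs nothing for $j$. The cost is then
at most $2Z-w$, which suffices because $w\le Z$. Otherwise $R(u)\ge w$ for all
$u$, so $a\ge w$ and
\[
 Z-\frac{W_J}{2}\ge\int_0^1\max\{w,au\}\,du=\frac a2+\frac{w^2}{2a}.
\]
Thus $A_1\le2Z-w^2/a$, and $a\le2Z$.
\end{proof}

Applying the lemma to an optimal LP solution for all coflows with $q=8$ gives a
schedule of cost at most $3\,\OPT$. We fix it as our \emph{backup schedule} and
denote its completion times by $B_j$. For a set $S$ of coflows, write
$B(S)=\sum_{j\in S}w_jB_j$.

\subsection{Splitting Time into Blocks}

The backup schedule lets us split the LP into independent parts, each with a
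number of intervals that depends only on $q$. Let $K=4q^3\lceil\log q\rceil$.

\begin{lemma}\label{lem:blocks}
For any integer $h\ge0$, in time $K^h\poly(N,q)$ we can find a partition
$X,J_1,J_2,\dots$ of the coflows and an LP solution of value $Z$ for
$J=\bigcup_gJ_g$ such that:
\begin{enumerate}
\item[(a)] $B(X)\le3\,\OPT/q^2$ and $Z\le(1+10/q)\OPT$;
\item[(b)] the plans of $J_g$ use only a set of at most $K$ intervals, called
block $g$, and different blocks are disjoint;
\item[(c)] the $h$ coflows of $J_g$ with the largest $w_jB_j$ (all of $J_g$, if
it has fewer) are integral.
\end{enumerate}
\end{lemma}

\begin{proof}
For a shift $\theta\in\{1,\dots,q^2\}$, let $T_0=0$ and
$T_g=q^{3(\theta+(g-1)q^2)}$ for $g\ge1$. Put
\[
 J_g=\{j: qT_{g-1}<B_j\le T_g/q^2\},\qquad
 X=\{j: T_g/q^2<B_j\le qT_g\text{ for some }g\ge1\}.
\]
The ranges $(q^{3t-2},q^{3t+1}]$, $t\ge1$, are disjoint, so each coflow lies in
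$X$ for at most one shift. We take the shift that minimizes $B(X)$, and get
$B(X)\le3\,\OPT/q^2$. Block $g$ consists of the intervals contained in
$(T_{g-1},T_g]$. Since $(1+1/q)^q\ge2$ and
$T_g/\max\{T_{g-1},1\}\le q^{3q^2}$, there are at most $1+3q^3\log q\le K$ of them.

For each nonempty $J_g$, try all of the at most $K^h$ ways to give the coflows
in~(c) deadlines in block $g$. For each guess, solve the LP restricted to $J_g$
and block $g$, and keep the best solution found. The blocks are disjoint, so
these solutions together form an LP solution for $J$.

It remains to exhibit a cheap solution for each block in which all coflows are
integral. Let $C_j^*$ be the completion times of an optimal schedule. Merge that
schedule with the backup schedule by Proposition~\ref{prop:merge}. Coflow $j$
then finishes by $C_j=\min\{(1+1/q)C_j^*,3qB_j\}$. Keep only $J_g$, delay
everything by $T_{g-1}$, and apply Proposition~\ref{prop:regular}. Since
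$T_{g-1}<B_j/q$, each $j\in J_g$ finishes by a grid point that is at most
\[
 (1+4/q)(C_j+B_j/q)\le5qB_j\le T_g .
\]
Nothing is sent before $T_{g-1}$, so this regular schedule lies in block $g$.
Summing over the blocks,
\[
 Z\le(1+4/q)\bigl((1+1/q)\OPT+3\,\OPT/q\bigr)=(1+4/q)^2\OPT\le(1+10/q)\OPT.\qedhere
\]
\end{proof}

Call the coflows in~(c) \emph{heavy} and the other coflows of $J$ \emph{light}.
Then
\begin{equation}\label{eq:light}
 w_jB_j\le B(J_g)/(h+1)\qquad\text{for every light }j\in J_g .
\end{equation}
Our roundings discard a set $D$ of light coflows and schedule $J\setminus D$ at
some cost $A$. We then \emph{complete} the schedule by merging it with the backup
schedule restricted to $D\cup X$. By Proposition~\ref{prop:merge}, the completed
schedule costs at most
\begin{equation}\label{eq:complete}
 (1+1/q)A+3qB(D)+9\,\OPT/q .
\end{equation}

\subsection{\textsf{SampledStretch} Algorithm}

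The algorithm takes an integer $\rho\in[2,m]$. Let $b$ be the least even integer
$b\ge10$ for which the choice $q=200b^2$ satisfies
\begin{equation}\label{eq:b}
 2^{b/10}\ge30\rho K^2q^2 .
\end{equation}
Since $K$ and $q$ are polynomially bounded in $b$, we have $b=\Theta(\log\rho)$.
Put $\beta=3b/2+1$, an integer that is at most $8b/5$.

\begin{enumerate}
\item Apply Lemma~\ref{lem:blocks} with $h=\lfloor m/(\rho K)\rfloor$.
\item Each $j\in J$ independently draws $u_j$ uniformly from $(0,1/b]$ and picks
the plan whose segment contains $u_j$.
\item For each pair $(e,\ell)$ separately, mark light coflows in nonincreasing
order of their load on $(e,\ell)$, until the light coflows not marked at this
pair have total load at most $3b/2$. Let $D$ be the set of coflows marked at some
pair.
\item Run the chosen plans of $J\setminus D$ simultaneously, with time multiplied
by $\beta$ and rates divided by $\beta$.
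\item Complete this schedule. Also complete the schedule for $J$ given by
Lemma~\ref{lem:stretch}. Return the cheaper of the two.
\end{enumerate}

Heavy coflows are integral, so by~\eqref{lp:cap} their total load on any pair is
at most $1$. The plans in Step~4 thus have total load at most $\beta$ before they
are slowed down. Step~4 is therefore feasible, and it finishes coflow $j$ by
$\beta Q_j(u_j)$. We remove the randomness from Step~2 in Lemma~\ref{lem:derand}.

\subsection{Analysis}

We first count the marked coflows. Fix a pair $(e,\ell)$, and let $Y_j\in[0,1]$
be the load on it of the plan chosen by a light coflow $j$. Define
\[
 \Psi_{e,\ell}=6\sum_{p}(7/5)^{-3pb/2}
 \prod_{j\text{ light}}\Bigl(1+\tfrac25\,pY_j\,\mathbf 1[Y_j\le1/p]\Bigr),
\]
where $p$ ranges over the powers of two with $1\le p\le n$.

\begin{lemma}\label{lem:marks}
At most $\Psi_{e,\ell}$ coflows are marked at $(e,\ell)$, and
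$\Ex[\Psi_{e,\ell}]\le10\exp(-b/10)$.
\end{lemma}

\begin{proof}
Coflows with $Y_j=0$ are never marked. For a power of two $p$, let class $p$
consist of the light coflows with $1/(2p)<Y_j\le1/p$. Put
$S=\sum_{j\text{ light}}Y_j\mathbf 1[Y_j\le1/p]$ and $\xi=p(S-3b/2)$. When the
marking reaches class $p$, the remaining load is $S$. So a coflow of this class
is marked only if $\xi>0$, which forces $p\le n$ because $S\le n/p$. Each mark
removes a load of more than $1/(2p)$. The number of marks in the class is
therefore at most
\[
 2\xi+1\le6(7/5)^{\xi},
\]
where we used $\ln(7/5)>1/3$. By convexity, $(7/5)^y\le1+2y/5$ on $[0,1]$. Hence
$6(7/5)^\xi$ is at most the contribution of $p$ to $\Psi_{e,\ell}$.

Plan $P_{jk}$ is chosen with probability at most $bz_{jk}$, so
$\sum_j\Ex[Y_j]\le b$ by~\eqref{lp:cap}. By independence, the expected
contribution of $p$ is at most $6\exp(-pb/2+2pb/5)=6\exp(-pb/10)$. As $b\ge10$,
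the sum over $p$ is at most $6\exp(-b/10)/(1-\exp(-1))\le10\exp(-b/10)$.
\end{proof}

\begin{lemma}\label{lem:derand}
Let $A_2=\beta b\int_0^{1/b}Q$. The plans in Step~2 can be chosen
deterministically in polynomial time so that the algorithm's cost is at most
$(1+1/q)\min\{A_1,A_2\}+13\,\OPT/q$.
\end{lemma}

\begin{proof}
The schedule of Step~4 costs at most $\Lambda=\beta\sum_{j\in J}w_jQ_j(u_j)$, and
$\Ex[\Lambda]=A_2$. A coflow marked in block $g$ is a light member of $J_g$.
By~\eqref{eq:light} and Lemma~\ref{lem:marks},
\[
 B(D)\le\Gamma:=\sum_g\frac{B(J_g)}{h+1}\sum_{e\in E}\;
 \sum_{\ell\text{ in block }g}\Psi_{e,\ell}.
\]
Using $h+1>m/(\rho K)$ and~\eqref{eq:b}, we get
\[
 \Ex[\Gamma]\le\frac{3\,\OPT}{h+1}\cdot10mK\exp(-b/10)
 \le30\rho K^2\exp(-b/10)\,\OPT\le\OPT/q^2 .
\]
The variable $\Lambda+3q\Gamma$ is a sum of polynomially many products whose
factors depend on distinct coflows. We can thus compute its expectation exactly,
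conditioned on the plans of any set of coflows. Fix the plans one at a time,
never increasing the conditional expectation. At the end,
$\Lambda+3q\Gamma\le A_2+3\,\OPT/q$. By~\eqref{eq:complete}, the first schedule
of Step~5 costs at most $(1+1/q)A_2+13\,\OPT/q$. The second discards nothing and
costs at most $(1+1/q)A_1+9\,\OPT/q$.
\end{proof}

The next lemma shows that the two roundings cannot both lose a factor of $2$,
apart from an additive term.

\begin{lemma}\label{lem:both}
$\min\{A_1,A_2\}\le\bigl(2-\frac{2}{5b^2}\bigr)Z+\frac{2W}{b}$.
\end{lemma}

\begin{proof}
Let $A=\min\{A_1,A_2\}$. From $\beta\le8b/5$, from $R(u)\ge(A_1-W_J)u$, and
from~\eqref{eq:QR}, respectively,
\[
 \int_0^{1/b}Q\ge\frac{5A}{8b^2},\qquad
 \int_{1/b}^1R\ge\frac A2\Bigl(1-\frac1{b^2}\Bigr)-\frac{W_J}2,\qquad
 \int_{1/b}^1(Q-R)\ge\frac{W_J}2-\frac{W_J}b .
\]
The three integrals add up to $Z$. Therefore
\[
 Z\ge\frac A2\Bigl(1+\frac1{4b^2}\Bigr)-\frac Wb ,
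\]
and the claim follows from $1/(1+\frac1{4b^2})\le1-\frac1{5b^2}$.
\end{proof}

\begin{theorem}\label{thm:trade}
In both the single path and free path models, for every integer $\rho\in[2,m]$, a
deterministic algorithm with running time $2^{m/\rho}\poly(N)$ finds a slotted
schedule of cost at most
\[
 \Bigl(2-\frac1{5b^2}\Bigr)\OPT+\frac{3W}{b},\qquad\text{where }b=\Theta(\log\rho).
\]
Its ratio is at most $2-1/(10b^2)$ if $\OPT\ge30bW$. In continuous time, ratio
$2-1/(20b^2)$ is achieved on every instance within the same time bound. For
$\rho=m$ the time is polynomial and these two ratios are $2-\Omega(1/\log^2m)$.
\end{theorem}

\begin{proof}
The running time follows from $K^h\le2^{Kh}\le2^{m/\rho}$. Note that
$(1+1/q)(1+10/q)\le1+13/q$. By Lemmas~\ref{lem:blocks}, \ref{lem:derand}
and~\ref{lem:both}, the cost is at most
\[
 \Bigl(2-\frac2{5b^2}+\frac{39}q\Bigr)\OPT+\frac{3W}b ,
\]
and $39/q<1/(5b^2)$. If $\OPT\ge30bW$, the last term is at most $\OPT/(10b^2)$.

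In continuous time, no coflow can finish before
$t_0=\min_{i,j}\sigma_j^i/\sum_ec(e)$. Choose a rational slot length, of
polynomial bit size, that divides all release times and is at most $t_0/(40b^2)$.
Rounding completion times up to slot boundaries increases the optimum by a factor
of at most $1+1/(40b^2)$. Measured in slots, $\OPT\ge40b^2W\ge30bW$. The ratio is
thus at most $(2-\frac1{10b^2})(1+\frac1{40b^2})\le2-\frac1{20b^2}$.
\end{proof}

When $\OPT<30bW$, the coflow of largest weight accounts for a noticeable part of
the cost. This gives a guarantee with no condition.

\begin{theorem}\label{thm:always}
In both the single path and free path models, with slotted time and arbitrary
demands and release times, there is a deterministic polynomial time algorithm
with ratio $2-\Omega(1/(n\log m)^2)$.
\end{theorem}

\begin{proof}
We return the better of two schedules. The first comes from
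Theorem~\ref{thm:trade} with $\rho=m$, and it suffices if $\OPT\ge30bW$. For the
second, let $\eta=1/(60bn)^2$ and use the LP for all coflows with $q=16/\eta$.
Try every deadline for a coflow of largest weight $w$. This gives a solution with
$Z\le(1+\eta/4)\OPT$ in which that coflow is integral. Apply
Lemma~\ref{lem:stretch} to it. If $\OPT<30bW\le30bnw$, the cost is at most
\[
 2Z-\frac{w^2}{2Z}\le\Bigl(2+\frac\eta2\Bigr)\OPT-\frac{w^2}{4\,\OPT}
 \le\Bigl(2-\frac\eta2\Bigr)\OPT.\qedhere
\]
\end{proof}

\subsection{An Approximation Scheme}

With more heavy coflows, no stretching is needed. Let $\kappa$ be the number of
distinct routes in the instance, and let $\mu=\min\{m,\kappa\}$.

\begin{lemma}\label{lem:vertex}
Given the output of Lemma~\ref{lem:blocks}, in polynomial time we can discard at
most $\mu K$ light coflows from each $J_g$ and schedule the rest of $J$ at cost
at most $Z$.
\end{lemma}

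\begin{proof}
Fix $g$, and keep the plans $P_{jk}$ of the coflows in $J_g$. We choose new
coefficients $z'_{jk}\ge0$ for these plans to minimize
$\sum_{j,k}w_j\tau_kz'_{jk}$, subject to $\sum_kz'_{jk}=1$ for each $j$ and to at
most $\mu K$ further inequalities. If $\mu=m$, these say that the total load
under $z'$ is at most $1$ on each pair $(e,\ell)$ of the block. Otherwise they
say that, for each route and each interval of the block, the total amount of data
sent under $z'$ is at most the amount sent under $z$.

The point $z$ is feasible, so an optimal vertex $z'$ costs no more than $z$. A
vertex has at most $|J_g|+\mu K$ nonzero coordinates. Hence at most $\mu K$
coflows use two or more plans, and we discard them. They are light, since a heavy
coflow has only one plan.

Every remaining coflow has selected a single plan. In the first case these plans
can run simultaneously. In the second case, every remaining flow sends in each
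interval the amount that its plan prescribes. It does so using a proportional
share of the total network flow that the LP schedule devotes to its route in that
interval. The shares of a route add up to at most $1$, so capacities are
respected. In both cases all release times and selected deadlines are met.
\end{proof}

\begin{theorem}\label{thm:scheme}
In both the single path and free path models, for every $\epsilon\in(0,1]$, there
is a deterministic $(1+\epsilon)$-approximation algorithm with running time
\[
 2^{O(\mu\,\epsilon^{-5}\log^2(2/\epsilon))}\cdot\poly(N),
\]
where $\mu$ is the smaller of the number of edges and the number of distinct
routes.
\end{theorem}

\begin{proof}
Take $q=\lceil31/\epsilon\rceil$ and $h=q^2\mu K$. Apply Lemmas~\ref{lem:blocks}
and~\ref{lem:vertex}, and complete the schedule. By~\eqref{eq:light}, the
discarded set satisfies $B(D)\le3\,\OPT\cdot\mu K/(h+1)\le3\,\OPT/q^2$.
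By~\eqref{eq:complete}, the cost is at most
\[
 (1+1/q)(1+10/q)\OPT+18\,\OPT/q\le(1+31/q)\OPT .
\]
Finally, $K^h=2^{O(\mu q^5\log^2q)}$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We first show that the additive term in Theorem~\ref{thm:trade} cannot simply be
dropped.

\begin{theorem}\label{thm:slots}
Fix $0<\alpha<1/2$. Unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, no polynomial time
algorithm has ratio $2-2^{-(\log m)^\alpha}$ in the slotted free path model. This
holds even with unit weights, demands and capacities, and zero release times.
\end{theorem}

\begin{proof}
Let $F$ be an AND/OR formula without negations or constants on $n$ variables, not
all of which need occur. Let $\nu(F)$ be the least fraction of true variables in
a satisfying assignment. The size of $F$ is the larger of $n$ and its number of
leaves.

\emph{An instance with $\OPT=n(1+\nu(F))$.}
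Turn each leaf into a directed path of three unit capacity edges, each AND into a
series composition, and each OR into a parallel composition. A set $S$ of
variables satisfies $F$ if and only if some source--sink path uses only leaves
with labels in $S$. Take $n$ disjoint copies of this network. Coflow $j$ has a
unit \emph{test flow} from the source to the sink of copy $j$. For every leaf
labelled $j$, in every copy, it also has a unit \emph{blocking flow} between the
ends of the middle edge. A blocking flow has to cross that edge.

Given a schedule, let $S$ be the set of coflows that finish after slot $1$. In
slot $1$, every leaf with a label outside $S$ is saturated by its blocking flow.
If some coflow is outside $S$, its test flow gets through in that slot, so $S$
satisfies $F$. The set of all variables satisfies $F$ as well. The cost is thus
at least $n+|S|\ge n(1+\nu(F))$.

Conversely, let $S$ satisfy $F$. In slot $1$, send all test flows through leaves
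with labels in $S$, together with the blocking flows of the coflows outside $S$.
Send the remaining blocking flows in slot $2$. This costs at most $n+|S|$.

\emph{Amplification.}
We use self-composition, as Alekhnovich et al.~\cite{ABMP} do for monotone
satisfying assignments, arranged to realize Valiant's amplification
function~\cite{Val}. On an $n\times n$ array of variables $v_{ik}$, define
\begin{align*}
 F^{\circ}&=F\bigl(F(v_{11},\dots,v_{1n}),\dots,F(v_{n1},\dots,v_{nn})\bigr),\\
 F^{\times}&=\textstyle F\bigl(\bigwedge_kv_{1k},\dots,\bigwedge_kv_{nk}\bigr)
 \wedge F\bigl(\bigwedge_iv_{i1},\dots,\bigwedge_iv_{in}\bigr).
\end{align*}
To satisfy $F^\circ$ one must satisfy $F$ within each row of a satisfying set of
rows, so $\nu(F^\circ)=\nu(F)^2$. To satisfy $F^\times$ one must fill a
satisfying set of rows and a satisfying set of columns, so
$\nu(F^\times)=1-(1-\nu(F))^2$. A \emph{round} replaces $F$ by
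$(F^\circ)^\times$. It maps $\nu$ to $\psi(\nu)=1-(1-\nu^2)^2$, and size $L$ to
at most $2L^4$. The function $\psi$ is continuous and increasing on $[0,1]$. With
$\nu_0=(\sqrt5-1)/2\approx0.618$, it lies below the identity on $(0,\nu_0)$ and
above it on $(\nu_0,1)$. Moreover, $\psi(\gamma)\le4\gamma^2$ and
$\psi(1-\gamma)\ge1-4\gamma^2$.

H\aa stad~\cite{Has} showed that, for every $\delta>0$, it is NP-hard to
distinguish graphs whose minimum vertex cover contains at most a $3/4+\delta$
fraction of the vertices from those where it contains at least a $7/8-\delta$
fraction. Write vertex cover on three disjoint copies of the graph as a formula,
and add unused variables so that they make up a quarter of all variables. It is
then NP-hard to distinguish $\nu\le0.57$ from $\nu\ge0.65$. After a constant
number of rounds the two cases are $\nu\le1/8$ and $\nu\ge7/8$. Let $L$ be the
size at this point.

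Choose an integer $d$ with $\alpha(2d+1)<d$. Perform $t$ more rounds, where
$\log^dL\le2^t<2\log^dL$. The two cases become $\nu\le\gamma$ and
$\nu\ge1-\gamma$ with $\gamma=2^{-2^t}/4$, and the size is at most $(2L)^{4^t}$.
The resulting network has $\log m=O(\log^{2d+1}L)$, so
$2^{-(\log m)^\alpha}>3\gamma$ for large $L$. The optima in the two cases differ
by a factor of at least $(2-\gamma)/(1+\gamma)\ge2-3\gamma$. An algorithm with
the stated ratio would distinguish them in quasi-polynomial time.
\end{proof}

Next we consider the running time of Theorem~\ref{thm:scheme}. We use the
Gap-ETH of~\cite{Din,MR} in the following form. There are constants
$\delta,\gamma,d>0$ for which no algorithm with running time $O(2^{\delta v})$
solves this problem: given a CNF formula with $v$ variables and at most $dv$
clauses, each on three distinct variables, decide whether it is satisfiable or
every assignment falsifies more than a $\gamma$ fraction of the clauses.

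\begin{theorem}\label{thm:eth}
Under Gap-ETH there is an $\epsilon_0>0$ such that neither routing model has a
$(1+\epsilon_0)$-approximation with running time $2^{o(m)}\poly(N)$.
\end{theorem}

\begin{proof}
Suppose the formula has $M$ clauses and variable $x$ occurs $o_x\ge1$ times, so
that $\sum_xo_x=3M$. Each of the two literals of $x$ is a coflow of weight $o_x$,
released at time $0$. The network consists of disjoint edges, so the two models
coincide. Each variable has an edge of capacity $1$, on which both of its
literals have a unit flow. Each clause has an edge of capacity $2$, on which each
of its three literals has a unit flow. Thus $m=v+M=O(v)$.

Given a satisfying assignment, send the flows of the false literals in slot $1$
and fill the remaining capacity with other flows. Everything left fits in
slot $2$. The cost is at most $\sum_x3o_x=9M$.

Conversely, take a schedule of cost at most $(9+\gamma)M$. Call a literal
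\emph{late} if it finishes after slot $1$. Every variable and every clause has a
late literal. A variable contributes at least $3o_x$ to the cost, and at least
$4o_x$ if both of its literals are late. Variables of the latter kind therefore
occur in at most $\gamma M$ clauses. Making the late literal of every other
variable true satisfies all remaining clauses. Hence ratio $1+\gamma/9$ suffices
to distinguish the two cases.
\end{proof}

\section{Conclusion}\label{sec:concl}

The factor $2$ for coflow scheduling in networks can be lowered slightly on every
instance, and to $1+\epsilon$ in polynomial time when the network has
logarithmically many edges or routes. Our constants are not optimized, and we
have not evaluated the algorithms experimentally.

We do not know whether $2-\Theta(1/\log^2m)$ is the best polynomial time ratio in
continuous time, or even the integrality gap of our LP there. It is also open
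whether the additive term of Theorem~\ref{thm:trade} is needed in the single path
model. Finally, the scheme would need a much milder dependence on $\epsilon$ to
be useful on real wide area networks.

\end{document}
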